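# Minimax estimation of change-point densities from dependent functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-subject imaging studies, the onset and duration of a level shift vary between subjects, and their population distribution is of interest. Aston and Kirch showed that kernel smoothing of individually estimated change-points is consistent if the bandwidth exceeds the individual localization error. Here the minimax rate for this density estimation problem is determined up to constants, jointly in the number of subjects, the length $n$ of the series and the size $\delta\ge n^{-1/2}\log n$ of the changes. Single, epidemic and multiple changes are covered. The errors may be functional, nonstationary and dependent, with an unknown law for each subject and only $p>2$ moments. The optimal estimator can resolve the density below the scale at which any individual change can be located, whereas kernel smoothing of individual estimates can lose a polynomial factor. Geometrically mixing errors are shown to cost a logarithmic factor over finitely dependent ones in one regime, and this factor is sharp.

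## 1. Introduction

Functional magnetic resonance imaging (fMRI) produces a time series of images for each subject. When the activity under study is not locked to a stimulus, subjects enter and leave a state at different times. It is then natural to regard the change-points as random and to ask for their distribution. The spatial pattern of the change and the temporal structure of the noise also differ between subjects, and there is no generally accepted parametric model for either.

Likelihood methods for the distribution of change-points go back to Joseph and Wolfson (1993) and were developed for fMRI by Robinson, Wager and Lindquist (2010); see also Chan (2023). The work closest to this paper is Aston and Kirch (2012), who treat dependent functional data nonparametrically. Their Theorems 8.1 and 8.2 show that the empirical distribution function and the kernel density estimator remain consistent when the true change-points are replaced by estimates. For the density, the estimation error must be negligible relative to the bandwidth $h$, which they verify for $h^2n\to\infty$. The change must also not be orthogonal to a projection subspace. No rate is given.

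Individual localization has since been improved. Aue, Rice and Sönmez (2018) dispense with the projection, and Tang, Zhuang and Zhou (2026) locate and cluster the breaks of many functional series simultaneously. However, a change of size $\delta$ cannot be located more accurately than $(n\delta^2)^{-1}$ in rescaled time [see, e.g., Verzelen et al. (2023)], which limits what such results can deliver for the density. In related hierarchical problems, Castillo and Loubes (2009) study plug-in estimation for random shifts of curves, Jochmans and Weidner (2018) remove the leading bias caused by noisy measurements of a parameter, and Lee and Kennedy (2026) obtain minimax rates for binomial mixtures. These results do not apply to change-points, whose estimation error has a law that depends on the whole unknown error process.

The main result of this paper, Theorem 5.1, concerns $m$ subjects with $q$ changes each, whose joint density has smoothness $\beta$. The minimax mean integrated squared error is of order

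$$
m^{-2\beta/(2\beta+q)}+\bigl(m\Lambda^{2q}\bigr)^{-2\beta/(2\beta+3q)}+n^{-2\beta}. \tag{1.1}
$$

Here $\Lambda=n\delta^2$ for finitely dependent errors, and $\Lambda=\min(n\delta^2,\,n\delta/\sqrt{\log n})$ for geometrically mixing errors. The first term is the risk with known change-points. The last is due to time discretization, as for binned data [cf. Koo and Kooperberg (2000)]. The middle term is the cost of the noise.

After the model is set out in Section 2, the argument proceeds in three stages. First, Section 3 constructs from a single subject an almost unbiased estimator of a given function of its change-points. The new device is a product of contrasts over dyadic time scales, which localizes the change while having a mean that does not depend on the error law. It is combined with two known ideas: boosting confidence by a majority vote [Nemirovsky and Yudin (1983), Hsu and Sabato (2016)], and estimating a Taylor series by products of independent estimates [Blanchet, Chen and Glynn (2015), Koltchinskii and Li (2023)].

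Second, Section 4 averages these statistics over subjects to estimate the density and the distribution function. Third, Section 5 shows that the resulting rate for the density is optimal and that plug-in kernel estimators do not in general attain it. All proofs are given in the supplementary material following the conclusions.

## 2. Hierarchical change-point model

### 2.1. Models for multi-subject change-points

Let $\mathcal H\neq\{0\}$ be a separable real Hilbert space, such as $L^2$ on the brain volume. The $m$ subjects are independent copies of

$$
X_t=Y_t+\mu+\sum_{i=1}^q\Delta_i1_{\{t>\vartheta_in\}},\qquad 1\le t\le n. \tag{2.1}
$$

The elements $\mu,\Delta_1,\dots,\Delta_q\in\mathcal H$ and the vector $\vartheta\in(0,1)^q$ are random and may depend on each other arbitrarily. The epidemic model has $q=2$ and $\Delta_2=-\Delta_1$. Passing from $(\vartheta_1,\vartheta_2)$ to onset and duration has Jacobian one, so it leaves integrated squared errors unchanged.

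Put $\tau_i=\lfloor n\vartheta_i\rfloor$. Fix $0<\eta<1/(q+1)$ and assume $\vartheta_{i+1}-\vartheta_i\ge\eta$ a.s., which is no restriction if $q=1$. For a number $\delta$ with

$$
n^{-1/2}\log n\le\delta\le1, \tag{2.2}
$$

define the event

$$
\mathcal E=\Bigl\{\min_i\|\Delta_i\|\ge\delta,\ \vartheta_1\ge\eta,\ \vartheta_q\le1-\eta\Bigr\}.
$$

### 2.2. Assumptions on the errors

Let $\mathcal G$ be a $\sigma$-field with respect to which $\mu$, the $\Delta_i$ and $\vartheta$ are measurable. It may also carry a subject-specific error law. Write $P^*$ and $E^*$ for conditioning on $\mathcal G$. We assume that, for some $p>2$,

$$
E^*Y_t=0,\qquad E^*\|Y_t\|^p\le1\qquad\text{a.s.} \tag{2.3}
$$

The errors are also assumed to be absolutely regular under $P^*$. That is, for all $t$ and $g$, the joint law of $(Y_s)_{s\le t}$ and $(Y_s)_{s\ge t+g}$ is within total variation distance $b(g)$ of the product of its two marginals. Here $b$ is deterministic and nonincreasing, with

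$$
\sum_{g\ge1}b(g)^{1-2/p}<\infty. \tag{2.4}
$$

These assumptions hold throughout, and all results are for $n\ge n_0$. The number $n_0$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $q,\eta,p,b$ and the fixed parameters $a,\beta,B_0$ introduced below. In particular, they do not depend on $m$, $\delta$ or $\mathcal H$.

## 3. Removing the bias within a subject

The increment $X_{t+1}-X_t$ has conditional mean $\Delta_i$ at $t=\tau_i$ and zero elsewhere. If the jump were known, a linear combination of increments would therefore estimate $\varphi(\tau_i)$ without bias, but it would collect noise from the entire series. We instead weight short stretches of increments using the data on either side of them. The weight is small away from a change, and at a change it normalizes the jump in expectation.

### 3.1. Construction of the statistic

Fix $a\ge1$; the bias will be $O(n^{-a})$. Put $M=n^{2(a+q+1)}$ and let $g$ be a positive integer with

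$$
g\le\sqrt n,\qquad b(g)\le M^{-2q-2}. \tag{3.1}
$$

Such a $g$ exists if $b$ decays at a sufficiently high polynomial rate. One can take $g\asymp\log n$ under geometric mixing and $g\asymp1$ under finite dependence. Set

$$
L=\max(g,\lceil\delta^{-2}\rceil),\qquad J=\lceil(2q+2)\log_2M\rceil,\qquad N=\lfloor\eta n/10\rfloor .
$$

Let $R$ be the largest integer with $2^{R+1}L\le N$, and let $N'=\lfloor N/(4J)\rfloor$. Define the integer intervals

$$
I_r=\bigl(2^rL,\ 3\cdot2^{r-1}L\bigr],\quad 1\le r\le R,\qquad
O_i=\bigl(N+(2i-1)N',\ N+2iN'\bigr],\quad 1\le i\le2J.
$$

For $u$ in the grid $\mathcal U=L\mathbb Z\cap[\eta n/2,(1-\eta/2)n]$, put

$$
\chi_u(t)=(1-|t-u|/L)_+,\qquad D_u(I)=\frac1{|I|}\sum_{t\in I}(X_{u+t}-X_{u-t}).
$$

For $\varphi:\mathbb Z\to\mathbb C$ with $|\varphi|\le1$, carry out the following steps at each $u\in\mathcal U$.

1. Let $\varrho=\delta/(16(R+1))$. Among $D_u(O_1),\dots,D_u(O_J)$, let $\widetilde\Delta$ be the first that has norm at least $\delta/2$ and lies within $\varrho$ of at least $J/2$ of these vectors. Put $v=\widetilde\Delta/\|\widetilde\Delta\|^2$, or $v=0$ if there is no such vector.

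2. Calculate
$$
W_u=\prod_{r=1}^R\langle D_u(I_r),v\rangle,\qquad
V_u=\sum_{s=0}^J\binom{R+s}{s}\prod_{i=1}^s\bigl(1-\langle D_u(O_{J+i}),v\rangle\bigr),
$$
$$
S_u(\varphi)=\sum_t\chi_u(t)\varphi(t)\langle X_{t+1}-X_t,v\rangle .
$$

3. Put $T_u(\varphi)=W_uV_uS_u(\varphi)$ and $\overline T_u(\varphi)=T_u(\varphi)1_{\{|T_u(\varphi)|\le M\}}$.

Near a change with jump $\Delta$, the mean of $W_uS_u$ contains the unknown factor $\langle\Delta,v\rangle^{R+1}$, and $V_u$ estimates its reciprocal. For $q$ such functions, the final statistic is

$$
Z(\varphi_1,\dots,\varphi_q)=\sum_{\substack{u_1,\dots,u_q\in\mathcal U\\ u_{i+1}-u_i\ge\eta n/2}}\ \prod_{i=1}^q\overline T_{u_i}(\varphi_i). \tag{3.2}
$$

### 3.2. Statistical properties

The variance is governed by the local roughness

$$
\omega(\varphi)^2=\sup_{u\in\mathbb Z}\sum_{|t-u|\le L}|\varphi(t)-\varphi(t-1)|^2 .
$$

**Theorem 3.1.** *Assume (3.1). There is a $\mathcal G$-measurable $\zeta\in[0,1]$, equal to one on $\mathcal E$, such that for all $\varphi_1,\dots,\varphi_q$ bounded by one, almost surely,*

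$$
E^*Z=\zeta\prod_{i=1}^q\varphi_i(\tau_i)+O(n^{-a}),\qquad
E^*|Z|^2\lesssim\prod_{i=1}^q\Bigl(1+\frac{\omega(\varphi_i)^2}{\delta^2}\Bigr).
$$

Thus a subject whose changes are too small is downweighted, but up to $O(n^{-a})$ it contributes no expected mass at a wrong location.

## 4. Distribution of the change-points across subjects

### 4.1. Density estimation

Suppose that $\vartheta$ has a density $f\in L^2([0,1]^q)$. Let $e_k(x)=\exp(2\pi\mathrm i\,k\cdot x)$ for $k\in\mathbb Z^q$, write $|k|=\max_i|k_i|$, and let $f_k=\int f\overline{e_k}$. Denote by $Z_j(k)$ the statistic (3.2) for subject $j$ with $\varphi_i(t)=\exp(-2\pi\mathrm i\,k_it/n)$. For an integer $1\le K<n/2$, define

$$
\widehat f_K=\sum_{|k|\le K}\frac1{m\kappa_k}\sum_{j=1}^mZ_j(k)\,e_k,\qquad
\kappa_k=\prod_{i=1}^q\int_0^1e^{2\pi\mathrm i\,k_iy/n}\,dy .
$$

The factor $\kappa_k$ corrects for the rounding of $n\vartheta$.

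**Theorem 4.1.** *Assume (3.1), and let $w(x)=P(\mathcal E^c\mid\vartheta=x)$. For every $m\ge1$,*

$$
E\|\widehat f_K-f\|_2^2\lesssim\sum_{|k|>K}|f_k|^2+\frac{K^q}m\Bigl(1+\frac{K^2L}{n^2\delta^2}\Bigr)^q+\|fw\|_2^2+n^{q-2a}.
$$

**Remark 4.1.** The role of the bandwidth is played by $1/K$. In contrast to Theorem 8.2 of Aston and Kirch (2012), it need not exceed the localization error, and no condition on the direction of the changes is imposed. On the other hand, their high-level assumption can be verified under notions of dependence other than absolute regularity, which are not considered here.

### 4.2. Estimation of the distribution function

At the observation times, no regularity of the distribution is needed. For $t\in\{1,\dots,n\}^q$, let $F(t)=P(\vartheta_i<t_i/n\text{ for all }i)$. Form $G=\lceil(q+1)\log_2n\rceil$ disjoint groups of $\lfloor m/G\rfloor$ subjects. Let $\widehat F(t)$ be a median of the group averages of (3.2) with $\varphi_i=1_{\{\cdot<t_i\}}$.

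**Corollary 4.1.** *Assume (3.1), $P(\mathcal E)=1$ and $m\ge G$. With probability at least $1-1/n$,*

$$
\max_t|\widehat F(t)-F(t)|\lesssim\delta^{-q}\sqrt{\frac{\log n}m}+n^{-a}.
$$

## 5. Optimality

### 5.1. Minimax rates

For $\beta>0$, let $\|f\|_{(\beta)}^2=\sum_k(1+|k|)^{2\beta}|f_k|^2$. Fix $B_0$ large enough that $\|f^\circ\|_{(\beta)}<B_0$ for some infinitely differentiable density $f^\circ$ supported in

$$
\{x:\ x_1\ge\eta,\ x_{i+1}-x_i\ge\eta,\ x_q\le1-\eta\}.
$$

Consider all models of Section 2 with $P(\mathcal E)=1$ and $\|f\|_{(\beta)}\le B_0$. Call this class $\mathcal P_{\rm fin}$ when $b(g)=1_{\{g<g_0\}}$, and $\mathcal P_{\rm geo}$ when $b(g)=Be^{-\gamma g}$. The numbers $g_0\ge1$, $B\ge1$ and $\gamma>0$ are fixed. Write $\mathcal R(\Lambda)$ for the expression (1.1).

**Theorem 5.1.** *Uniformly over $m\ge1$, $n\ge n_0$ and $\delta$ satisfying (2.2), the following hold, with infima over all estimators.*

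*(a) For finitely dependent errors,*
$$
\inf_{\widehat f}\sup_{\mathcal P_{\rm fin}}E\|\widehat f-f\|_2^2\asymp\mathcal R(n\delta^2).
$$

*(b) For geometrically mixing errors,*
$$
\inf_{\widehat f}\sup_{\mathcal P_{\rm geo}}E\|\widehat f-f\|_2^2\asymp\mathcal R\Bigl(\min\Bigl(n\delta^2,\frac{n\delta}{\sqrt{\log n}}\Bigr)\Bigr).
$$

*With $\Lambda$ the respective argument of $\mathcal R$, the rates are attained by $\widehat f_K$ with $a=\beta+q$, the smallest $g$ satisfying (3.1), and*

$$
K=\Bigl\lfloor\min\bigl\{m^{1/(2\beta+q)},\ (m\Lambda^{2q})^{1/(2\beta+3q)},\ n/3\bigr\}\Bigr\rfloor .
$$

*Both lower bounds hold for scalar data with $\mu=0$ and known jumps $\Delta_i=(-1)^{i-1}\delta$. The lower bound in (a) holds for i.i.d. Gaussian errors independent of $\vartheta$.*

In particular, the theorem applies to the epidemic model. There are three regimes. For $m\le\Lambda^{2\beta+q}$, the rate is the same as if the change-points were observed. Between this value and $n^{2\beta+3q}/\Lambda^{2q}$, further subjects reduce the risk at a slower polynomial rate. Beyond that, only the time discretization matters.

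**Remark 5.1.** By (a), nothing is lost in rate through unknown subject-specific jump functions, infinite dimension or heavy tails. By (b), the same is true of geometric mixing when $\delta^2\lesssim1/\log n$. For larger changes, the lower bound in (b) uses nonstationary errors whose law depends on $\vartheta$. If the errors are restricted to be stationary and independent of $\vartheta$, the theorem places the risk between the two displayed rates, which differ by at most a power of $\log n$ in the middle term.

### 5.2. Comparison with the plug-in kernel method

The next result shows that better individual estimators cannot close the gap. Let $q=1$, and let $\widehat\vartheta_j\in[0,1]$ be obtained by applying an arbitrary common rule to the series of subject $j$. Put

$$
\widetilde f(x)=\frac1{mh}\sum_{j=1}^m\mathcal K\Bigl(\frac{x-\widehat\vartheta_j}h\Bigr),\qquad0<h\le1 .
$$

The kernel $\mathcal K$ is either a probability density, as in Aston and Kirch (2012), or an integrable function supported on $[-1,1]$ with integral one and vanishing first and second moments.

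**Theorem 5.2.** *For every $m$ and every such rule, kernel and bandwidth,*

$$
\sup_{\mathcal P_{\rm fin}}E\int_{\mathbb R}(\widetilde f-f)^2\gtrsim(n\delta^2)^{-4}.
$$

*The bound already holds for i.i.d. Gaussian errors.*

For fixed $\delta$, the plug-in risk is thus at least of order $n^{-4}$, while the optimal risk reaches $n^{-2\beta}$ for large $m$. The difference is greater for small changes. If $m=n$ and $\delta=n^{-1/2}\log n$, the plug-in risk is at least of order $(\log n)^{-8}$, while the optimal risk is of order $(n\log^4n)^{-2\beta/(2\beta+3)}$.

## 6. Conclusions

The minimax rate for the joint density of subject-specific change-points has been found under nonparametric assumptions on the errors. For multi-subject studies, there are three implications.

- The accuracy of individual localization does not bound the resolution at which the population density can be estimated.
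- Once $m$ exceeds $\Lambda^{2\beta+q}$, additional subjects yield a smaller return, quantified by the middle term of (1.1).
- The error process need not be modelled or estimated. Bounds on its moments and mixing coefficients suffice.

The estimator was designed to establish rates, and no claim is made about its constants at the series lengths typical of fMRI. Its tuning uses $\beta$, $\delta$, $\eta$ and $b$. Data-driven tuning and the range $n\delta^2<\log^2n$ are not treated here.

## Supplementary material: proofs

### S.1. Preliminaries

Integrate $\langle y,y'\rangle$ against the difference between the law of $(Y_s,Y_t)$ and the product of its marginals. Hölder's inequality with exponent $p/2$ gives $|E^*\langle Y_s,Y_t\rangle|\le2b(|t-s|)^{1-2/p}$ for $s\ne t$. Hence, for real weights $c_t$,

$$
E^*\Bigl\|\sum_tc_tY_t\Bigr\|^2\lesssim\sum_tc_t^2. \tag{S.1}
$$

We also use the standard blocking bound, which follows from the definition of $b$ by induction [cf. Yu (1994)]. If $k$ time intervals are at mutual distance at least $g$, the joint law of the data on them is within total variation distance $(k-1)b(g)$ of the product of the $k$ marginals.

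By (2.2), $J\lesssim\log n\le(n\delta^2)^{1/2}$. Also $R+1\le\log_2(n\delta^2)$. Thus, uniformly in $\delta$,

$$
\frac{J(R+1)^2}{n\delta^2}\to0,\qquad\frac Ln\to0, \tag{S.2}
$$

and $N'\ge g$ for large $n$. Put $\epsilon_n=n^2/M=n^{-2(a+q)}$.

### S.2. Proof of Theorem 3.1

**Lemma S.1.** *Let $u\in\mathcal U$, let $\tau$ be a nearest point to $u$ among the $\tau_i$, and put $d=d_u=|u-\tau|$. There is a $\mathcal G$-measurable $c_u\in[0,1]$, not depending on $\varphi$ and equal to one on $\mathcal E$, such that*

$$
E^*\overline T_u(\varphi)=c_u\chi_u(\tau)\varphi(\tau)+O(\epsilon_n),
$$
$$
E^*|\overline T_u(\varphi)|^2\lesssim\bigl(1+\omega(\varphi)^2/\delta^2\bigr)(1+d/L)^{-4}.
$$

*Proof.* The statistic uses the central block $(u-L,u+L]$ and the blocks $u\pm I_r$ and $u\pm O_i$. These are at mutual distance at least $g$. Until the last step we work under the law $\widetilde P$ that makes them independent and preserves their $P^*$-marginals.

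Let $\Delta$ be the jump at $\tau$. Every other change-point is at distance at least $(\eta n-1)/2>2N$ from $u$. For each of the intervals $I=I_r$ or $I=O_i$, it follows that

$$
\widetilde ED_u(I)=\theta(I)\Delta,\qquad\widetilde E\|D_u(I)-\theta(I)\Delta\|^2\lesssim1/|I|,
$$

where $\theta(I)$ is the average of $1_{\{u-t\le\tau<u+t\}}$ over $t\in I$. This indicator is nondecreasing in $t$, vanishes for $t<d$ and equals one for $t>d$. In particular, at most one interval has $0<\theta(I)<1$.

*Step 1: the vote.* Call $i\le J$ accurate if $\|D_u(O_i)-\theta(O_i)\Delta\|\le\varrho/2$. By Chebyshev's inequality and (S.2), each index is inaccurate with probability at most $2^{-8}$. Let $\Gamma$ be the event that fewer than $J/4$ indices are inaccurate. By independence,

$$
\widetilde P(\Gamma^c)\le2^J(2^{-8})^{J/4}=2^{-J}.
$$

Suppose that $\Gamma$ holds and $v\ne0$. At least $J/2$ of the vectors are within $\varrho$ of $\widetilde\Delta$, so one of these is accurate and has $\theta(O_i)\in\{0,1\}$. Hence $\|\widetilde\Delta-\theta(O_i)\Delta\|\le2\varrho$. Since $\|\widetilde\Delta\|\ge\delta/2>2\varrho$, we must have $\theta(O_i)=1$. With $\alpha=\langle\Delta,v\rangle$, this gives

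$$
d\le2N,\qquad\theta(O_{J+1})=\dots=\theta(O_{2J})=1,\qquad\|v\|\le\frac2\delta,\qquad|1-\alpha|\le\frac1{4(R+1)}. \tag{S.3}
$$

The last bound uses $1-\alpha=\langle\widetilde\Delta-\Delta,v\rangle$.

Conversely, suppose $d<L$ and $\|\Delta\|\ge\delta$. Then all the $\theta(I)$ equal one, and on $\Gamma$ every accurate vector is eligible in the vote. In this case $\Gamma$ implies $v\ne0$.

*Step 2: the three factors.* Condition on the blocks $u\pm O_i$, $i\le J$, at an outcome in $\Gamma\cap\{v\ne0\}$. All moments in this step are conditional. The variables $V_u$, $W_u$ and $S_u$ are then independent.

By (S.2) and (S.3), each $1-\langle D_u(O_{J+i}),v\rangle$ has mean $1-\alpha$ and $L^2$-norm at most

$$
\frac1{4(R+1)}+C\sqrt{\frac J{n\delta^2}}\le\frac1{2(R+1)}.
$$

These variables are independent, and $\binom{R+s}s\le(R+1)^s$. Minkowski's inequality and the negative binomial series give

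$$
\widetilde EV_u^2\le4,\qquad\widetilde EV_u=\sum_{s=0}^J\binom{R+s}s(1-\alpha)^s=\alpha^{-R-1}+O(4^{-J}). \tag{S.4}
$$

Since $L\delta^2\ge1$, the $r$th factor of $W_u$ has second moment at most $\theta(I_r)^2\alpha^2+C2^{-r}$. Let $r_0$ be the number of $r\in\{1,\dots,R\}$ with $2^{r+1}L\le d$. Then $\theta(I_r)=0$ for $r\le r_0$. Moreover $d<2^{r_0+3}L$. For $r_0<R$ this follows from the definition of $r_0$, and for $r_0=R$ from $d\le2N$. The product $\prod_{r_0<r\le R}(\alpha^2+C2^{-r})$ is bounded by (S.3), so

$$
\widetilde EW_u^2\lesssim C^{r_0}2^{-r_0(r_0+1)/2}\lesssim2^{-4r_0}\lesssim(1+d/L)^{-4}. \tag{S.5}
$$

If $d<L$, then $\widetilde EW_u=\alpha^R$.

After summation by parts, the noise in $S_u(\varphi)$ is a combination of the $2L$ variables $\langle Y_t,v\rangle$ in the central block. The coefficients are bounded by $1/L+|\varphi(t)-\varphi(t-1)|$. Applying (S.1) to real and imaginary parts, we obtain

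$$
\widetilde ES_u(\varphi)=\alpha\chi_u(\tau)\varphi(\tau),\qquad\widetilde E|S_u(\varphi)|^2\lesssim1+\omega(\varphi)^2/\delta^2. \tag{S.6}
$$

*Step 3: combining the factors.* Note that $T_u=0$ if $v=0$, and that $\chi_u(\tau)=0$ unless $d<L$. Multiplying (S.4)–(S.6) and removing the conditioning yields

$$
\widetilde E(T_u1_\Gamma)=\widetilde P(\Gamma,v\ne0)\,\chi_u(\tau)\varphi(\tau)+O(4^{-J}),
$$
$$
\widetilde E(|T_u|^21_\Gamma)\lesssim\bigl(1+\omega(\varphi)^2/\delta^2\bigr)(1+d/L)^{-4}\lesssim n^2 .
$$

Define $c_u=1$ on $\mathcal E$ and $c_u=\widetilde P(\Gamma,v\ne0)$ otherwise. By the end of Step 1, substituting $c_u$ in the first display costs at most $2^{-J}$.

*Step 4: truncation and dependence.* We have

$$
|\widetilde E\overline T_u-\widetilde E(T_u1_\Gamma)|\lesssim M2^{-J}+n^2/M,\qquad
\widetilde E|\overline T_u|^2\le\widetilde E(|T_u|^21_\Gamma)+M^22^{-J}.
$$

By the blocking bound, returning from $\widetilde P$ to $P^*$ changes either moment by $O(M^2nb(g))$. All these errors are $O(\epsilon_n)$. In the second moment they can be absorbed, because $\epsilon_n\le n^{-4}\lesssim(1+d/L)^{-4}$. ∎

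*Proof of Theorem 3.1.* The variable $\overline T_u$ depends only on the data in $[u-2N,u+2N]$. For each tuple in (3.2), these intervals are at distance at least $\eta n/10\ge g$. By the blocking bound, the mean and the second absolute moment of the product factorize up to $O(M^{2q}b(g))=O(\epsilon_n)$. There are at most $n^q$ tuples.

By Lemma S.1, the leading term of the mean vanishes unless each $u_i$ is at distance less than $L$ from a change-point. The $u_i$ are increasing and separated, and there are exactly $q$ change-points, so this forces $|u_i-\tau_i|<L$ for every $i$. Conversely, every tuple in $\mathcal U^q$ with this property occurs in (3.2), because $\eta n-1-2L\ge\eta n/2$. Thus

$$
E^*Z=\zeta\prod_i\varphi_i(\tau_i)+O(n^q\epsilon_n),\qquad\zeta=\prod_{i=1}^q\sum_{u\in\mathcal U}c_u\chi_u(\tau_i).
$$

The functions $\chi_u$ sum to at most one everywhere, and to exactly one on $[\eta n-1,(1-\eta)n]$. This gives the stated properties of $\zeta$.

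For the second moment, Minkowski's inequality gives

$$
(E^*|Z|^2)^{1/2}\lesssim\prod_i\bigl(1+\omega(\varphi_i)^2/\delta^2\bigr)^{1/2}\Bigl(\sum_{u\in\mathcal U}(1+d_u/L)^{-2}\Bigr)^q+n^q\epsilon_n^{1/2}.
$$

The sum over $u$ is bounded because the grid has spacing $L$, and the last term equals $n^{-a}$. ∎

### S.3. Proofs of the upper bounds

*Proof of Theorem 4.1.* Let $\widetilde e_k(x)=e_k(\lfloor nx\rfloor/n)$, with the integer part taken coordinatewise. By discrete Fourier orthogonality, the functions $\widetilde e_k$, $|k|\le K$, are orthonormal in $L^2([0,1]^q)$. For $|k|,|k'|\le K$ we also have

$$
\langle e_{k'},\widetilde e_k\rangle=\kappa_k1_{\{k=k'\}},\qquad|\kappa_k|\ge(2/\pi)^q .
$$

Put $f^{>}=\sum_{|k|>K}f_ke_k$ and $f^{-}(x)=f(x)E(1-\zeta\mid\vartheta=x)$, so that $0\le f^-\le fw$. Theorem 3.1 gives

$$
EZ_j(k)=\langle f-f^-,\widetilde e_k\rangle+O(n^{-a})=\kappa_kf_k+\langle f^>-f^-,\widetilde e_k\rangle+O(n^{-a}).
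$$

By Bessel's inequality,

$$
\|E\widehat f_K-f\|_2^2\lesssim\|f^>\|_2^2+\|fw\|_2^2+K^qn^{-2a}.
$$

The functions defining $Z_j(k)$ satisfy $\omega(\varphi_i)^2\lesssim LK^2/n^2$. Each of the $(2K+1)^q$ coefficients of $\widehat f_K$ therefore has variance at most a constant times $m^{-1}(1+K^2L/(n^2\delta^2))^q$. Parseval's identity completes the proof. ∎

*Proof of Corollary 4.1.* Here $\omega(\varphi_i)=1$, so $EZ=F(t)+O(n^{-a})$ and $EZ^2\lesssim\delta^{-2q}$. For a suitable $C$, a group average deviates from $EZ$ by more than $C\delta^{-q}\sqrt{G/m}$ with probability at most $1/16$. The median does so with probability at most $2^G16^{-G/2}\le n^{-q-1}$. Now sum over the $n^q$ values of $t$. ∎

*Proof of the upper bounds in Theorem 5.1.* In both classes $w=0$ and $n^2\delta^2/L\asymp\Lambda^2$. Theorem 4.1 bounds the risk by a constant times

$$
K^{-2\beta}+\frac{K^q}m+\frac{K^{3q}}{m\Lambda^{2q}}+n^{-2\beta}.
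$$

For the stated $K$, each term is at most $K^{-2\beta}$, and $K^{-2\beta}\asymp\mathcal R(\Lambda)$. ∎

### S.4. Proof of the lower bounds in Theorem 5.1

We use Assouad's lemma in the following form [Tsybakov (2009), Theorem 2.12]. Suppose that experiments are indexed by a hypercube $\{0,1\}^k$ and that neighboring vertices have Kullback–Leibler divergence at most one. Then every estimator of the vertex has maximal expected Hamming loss at least an absolute constant times $k$.

*Step 1: the hypotheses.* Take data along a fixed unit vector of $\mathcal H$, with $\mu=0$ and $\Delta_i=(-1)^{i-1}\delta$. Choose a closed cube $Q=Q_1\times\dots\times Q_q$ on which $f^\circ$ is positive. Divide the time axis into $q$ consecutive segments, the $i$th containing $nQ_i$. For $\vartheta\in Q$, a known shift and sign change turn the mean on the $i$th segment into $\delta1_{\{t>\tau_i\}}$. Write $P_\tau$ for the density of a segment with mean $\delta1_{\{t>\tau\}}$ and i.i.d. errors having a symmetric density $p_0$, specified below.

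Let $\ell\ge\delta^{-2}$ be an integer with $\ell=o(n)$. In this section put $\Lambda^2=n^2\delta^2/\ell$; both choices of $\ell$ below give $\Lambda\ge1$. Define

$$
h_*=\max\bigl\{m^{-1/(2\beta+q)},\,(m\Lambda^{2q})^{-1/(2\beta+3q)},\,n^{-1}\bigr\},\qquad\lambda=\lceil c_1nh_*\rceil,\qquad h=\lambda/n,
$$

where $c_1\le1/2$ is a small constant. In the left half of each $Q_i$, choose of the order of $1/h$ disjoint intervals $[z_i/n,(z_i+\lambda)/n)$ with integer $z_i$. Their products are cells, indexed by $z=(z_1,\dots,z_q)$.

Let $\psi\not\equiv0$ be smooth and compactly supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. For a binary vector $\sigma=(\sigma_z)$, set

$$
f^\sigma(x)=f^\circ(x)+\varepsilon\sum_z\sigma_z\prod_{i=1}^q\psi\Bigl(\frac{nx_i-z_i}\lambda\Bigr),\qquad\varepsilon=ch^\beta .
$$

The supports are disjoint, so the perturbation has Sobolev norm $O(\varepsilon h^{-s})$ for each integer order $s\ge0$. Hölder's inequality extends this to $s=\beta$. For small $c$, each $f^\sigma$ is therefore an admissible density with $f^\sigma\ge f^\circ/2$.

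There are of the order of $h^{-q}$ cells, each contributing a squared $L^2$-distance of order $\varepsilon^2h^q$. Assouad's lemma thus gives a risk at least of order $\varepsilon^2\gtrsim h_*^{2\beta}\asymp\mathcal R(\Lambda)$, provided that

$$
\chi^2\le1/m \tag{S.7}
$$

for the chi-square divergence between the single-subject laws at neighboring vertices.

Two cases are immediate when the errors are i.i.d. and independent of $\vartheta$.

- If $\lambda=1$, the law of $(\tau_1,\dots,\tau_q)$ does not depend on $\sigma$, so $\chi^2=0$.
- If $\lambda\ge2$, then $h\le2c_1h_*\le h_*$ and $h_*\neq1/n$. If also $h_*=m^{-1/(2\beta+q)}$, revealing $\vartheta$ gives $\chi^2\lesssim\varepsilon^2h^q\le c^2/m$.

It remains to treat $\lambda\ge2$ with $h_*$ equal to the second entry of the maximum. Comparison with the first entry gives $h_*\le1/\Lambda$, and hence $\lambda\le\sqrt\ell/\delta\le\ell$. For (S.7), with $c$ small, it now suffices to show

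$$
\chi^2\lesssim\varepsilon^2\Bigl(\frac n\ell\,\lambda h^2\delta^2\Bigr)^q=c^2h^{2\beta+3q}\Lambda^{2q}. \tag{S.8}
$$

Fix the cell $z$ in which the two vertices differ. In coordinate $i$, put $A_i=\{z_i+\lambda,\dots,z_i+\lambda+\ell-1\}$ and, suppressing $i$,

$$
a_\tau=\int_{\tau/n}^{(\tau+1)/n}\psi\Bigl(\frac{nx-z_i}\lambda\Bigr)dx,\qquad H_t=\sum_{\tau<t}a_\tau .
$$

Then $\sum_\tau a_\tau=0$ and $|H_t|\le h$, and $H_t=0$ unless $z_i<t<z_i+\lambda$. Let $\overline P_i=\ell^{-1}\sum_{s\in A_i}P_s$. The values of $\vartheta$ with $\tau_i\in A_i$ for all $i$ lie in $Q$. With i.i.d. errors, the single-subject density $P^\sigma$ therefore satisfies

$$
P^\sigma\gtrsim(\ell/n)^q\bigotimes_i\overline P_i. \tag{S.9}
$$

*Step 2: part (a).* Take $\ell=\lceil\delta^{-2}\rceil$, and let $p_0$ be a fixed centered Gaussian density satisfying (2.3). The neighboring densities differ by $\pm\varepsilon\bigotimes_iU_i$, where $U_i=\sum_\tau a_\tau P_\tau$.

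Put $r_t=p_0(x_t-\delta)/p_0(x_t)$. For $s\in A_i$ and $\tau<s$ we have $P_\tau/P_s=\prod_{\tau<t\le s}r_t$. Telescoping gives

$$
\frac{U_i}{P_s}=\sum_tH_t(r_t-1)\prod_{t<t'\le s}r_{t'} .
$$

Under $P_s$, the $r_t$ with $t\le s$ are independent, with mean one and variance $\nu\lesssim\delta^2$. The summands are therefore orthogonal, and

$$
\int U_i^2/P_s\le\lambda h^2\nu(1+\nu)^{2\ell}\lesssim\lambda h^2\delta^2 .
$$

By convexity of $y\mapsto1/y$, the same bound holds with $\overline P_i$ in place of $P_s$. Together with (S.9), this proves (S.8) and hence (a).

*Step 3: dependent errors for part (b).* Take $\ell=\lfloor c_2\log n\rfloor$, with $c_2$ a small constant. If $\ell<\delta^{-2}$, the rates in (a) and (b) are of the same order, and the Gaussian construction proves (b). So assume $\ell\ge\delta^{-2}$. By Step 1, we need only consider the remaining case, in which $\lambda\le\ell$.

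Let $p_0(y)=(c_0/2)e^{-c_0|y|}$, with $c_0$ so large that the $p$th absolute moment is at most $1/2$. Under $p_0$, the variable $c_0\operatorname{sgn}Y$ has mean zero, and $E(Yc_0\operatorname{sgn}Y)=1$. For each chosen interval, with its associated block $A_i$, and each $\tau\in[z_i,z_i+\lambda)$, define the signed density

$$
P'_\tau=\frac1\ell\sum_{s\in A_i}P_s\Bigl(1+\delta c_0\sum_{\tau<t\le s}\operatorname{sgn}x_t\Bigr).
$$

It has total mass one. Its $t$th coordinate has first moment $\delta1_{\{t>\tau\}}$, exactly as under $P_\tau$. The ratio $P'_\tau/P_\tau$ depends on fewer than $2\ell$ consecutive coordinates, and

$$
|P'_\tau/P_\tau|\le e^{2c_0\ell}(1+2c_0\ell)\le e^{4c_0\ell}.
$$

Put $\xi_*=e^{-(4c_0+2\gamma)\ell}/8$. For $0\le\xi\le\xi_*$, the function $P_{\tau,\xi}=(1-\xi)P_\tau+\xi P'_\tau$ satisfies

$$
|P_{\tau,\xi}/P_\tau-1|\le e^{-2\gamma\ell}/4. \tag{S.10}
$$

It is thus a probability density with the correct means, and its errors satisfy (2.3).

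Given $(\vartheta,\xi)$, let the data have density $\bigotimes_iP_{\tau_i,\xi}$ if $\vartheta$ lies in a cell, and let the errors be i.i.d. with density $p_0$ otherwise. Take $\mathcal G$ to be generated by $(\vartheta,\xi)$.

We check the mixing condition. Conditionally on $\mathcal G$, dependence is confined to $q$ disjoint windows of length less than $2\ell$. These are independent of each other and of all remaining coordinates. At most one window meets both $\{s\le t\}$ and $\{s\ge t+g\}$, and only if $g<2\ell$. By (S.10), the law in that window is within total variation distance $e^{-2\gamma\ell}/8$ of a product law. The mixing coefficient is therefore at most $3e^{-2\gamma\ell}/8\le e^{-\gamma g}$ for $g<2\ell$, and it vanishes for $g\ge2\ell$.

*Step 4: the law of $\xi$.* Let $\xi$ take the values $\xi_j=j\xi_*/q$, $0\le j\le q$. Lagrange interpolation provides numbers $\pi_j$ with $|\pi_j|\le(q/\xi_*)^q$ such that

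$$
\sum_j\pi_j\Phi(\xi_j)=\Phi(1)\quad\text{for every polynomial }\Phi\text{ of degree at most }q. \tag{S.11}
$$

At vertex $\sigma$, give $(\vartheta,\xi)$ the joint density

$$
\frac{f^\circ(x)}{q+1}+\pi_j\bigl(f^\sigma(x)-f^\circ(x)\bigr)\qquad\text{at }(x,\xi_j).
$$

We have $\varepsilon\le(\ell/n)^\beta$ and $|\pi_j|\lesssim n^{c_2q(4c_0+2\gamma)}$. Choose $c_2$ so that this last exponent is at most $\beta/2$. For large $n$, the joint density is then at least $f^\circ(x)/(2q+2)$. Its $\vartheta$-marginal is $f^\sigma$, since $\sum_j\pi_j=1$. The model therefore belongs to $\mathcal P_{\rm geo}$, and (S.9) remains valid by (S.10).

The density $\bigotimes_iP_{\tau_i,\xi}$ is a polynomial in $\xi$ of degree at most $q$, with value $\bigotimes_iP'_{\tau_i}$ at $\xi=1$. By (S.11), neighboring single-subject densities differ by $\pm\varepsilon\bigotimes_iU_i'$, where

$$
U'_i=\sum_\tau a_\tau P'_\tau=\overline P_i\cdot\delta c_0\sum_tH_t\operatorname{sgn}x_t .
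$$

Under $\overline P_i$, the coordinates with $H_t\ne0$ are i.i.d. with density $p_0$. Consequently

$$
\int(U_i')^2/\overline P_i=\delta^2c_0^2\sum_tH_t^2\lesssim\lambda h^2\delta^2 .
$$

Together with (S.9), this proves (S.8) and hence (b). ∎

### S.5. Proof of Theorem 5.2

The argument adapts the test-function method of Korovkin (1960) for positive operators. Use the Gaussian model of Section S.4 with the two densities $f^\circ(x)$ and $f^\circ(x)(1+c(x-\bar x))$. Here $\bar x$ is the mean of $f^\circ$, and $c>0$ is small enough that both densities are admissible. Let $r^2$ be the larger of the two risks.

There is a possibly randomized single-subject estimator $\widetilde\vartheta$ such that, under both densities,

$$
E\int_{-1}^2y^l\widetilde f(y)\,dy=E\widetilde\vartheta^{\,l},\qquad l=1,2.
$$

For the second type of kernel, take $\widetilde\vartheta=\widehat\vartheta_1$. For the first, take $\widehat\vartheta_1+hU$, with $U$ independent and of density $\mathcal K$, and replace this value by zero if it lies outside $[-1,2]$.

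By the Cauchy–Schwarz inequality, $|E(\widetilde\vartheta^{\,l}-\vartheta^l)|\lesssim r$ under both densities. Let $E^\circ$ denote expectation under $f^\circ$. Subtracting the two expectations for $l=1$ gives $|E^\circ[\vartheta(\widetilde\vartheta-\vartheta)]|\lesssim r$. Hence

$$
E^\circ(\widetilde\vartheta-\vartheta)^2=E^\circ(\widetilde\vartheta^2-\vartheta^2)-2E^\circ[\vartheta(\widetilde\vartheta-\vartheta)]\lesssim r .
$$

On the other hand, put $s=(n\delta^2)^{-1}$. The mean sequences given $\vartheta=x$ and $\vartheta=x+s$ differ by $\delta$ in at most $\delta^{-2}+1$ coordinates. The two Gaussian laws thus have overlap bounded away from zero, and the two conditional mean squared errors sum to at least a constant times $s^2$. Integrating over $x$ in the left half of $Q$ gives $E^\circ(\widetilde\vartheta-\vartheta)^2\gtrsim s^2$. Therefore $r^2\gtrsim s^4$. ∎
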